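# A Short Convergence Proof for the Fast Accelerated Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fast accelerated proximal gradient (FAPG) method of Ito, Takeda, and Toh (2017) trains many binary classification models with a single algorithm. It is guaranteed to converge at the rate $O((\log k/k)^2)$, and even $O((W(k)/k)^2)$, without strong convexity. The original proof quotes a rate for the method without restarts, controls the restarts by a second telescoping argument, and treats the two rates separately. In this paper, we give a self-contained proof of both rates from one inequality, which we evaluate at two points. The resulting bounds are slightly smaller than the original ones. Evaluating the same inequality at a third point improves the rate to $O(\log k/k^2)$ and removes the assumption of a bounded level set.

**Keywords:** accelerated proximal gradient method, adaptive restart, backtracking, iteration complexity

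## 1. Introduction

Support vector machines and many other classifiers are trained by minimizing the sum $F=f+g$ of a smooth convex function and a simple convex function. The accelerated proximal gradient (APG) method (Beck and Teboulle, 2009) solves such problems at the rate $O(1/k^2)$. It often runs faster when the step size is allowed to grow (Scheinberg et al., 2014) and the momentum is reset adaptively (O'Donoghue and Candès, 2015). However, every reset interrupts the standard convergence analysis.

The FAPG method (Ito et al., 2017) uses both techniques and forbids a new restart for a period that doubles each time. Its main guarantee is

$$F(\alpha^k)-F(\alpha^*)\le 2\eta_uL_fR^2\Big(\frac{\lambda}{k-\lambda}\Big)^2,\qquad \forall k\ge3, \tag{1}$$

with $\lambda=\log_2(k+2)$ (their Theorem 6) or $\lambda=W(2k\ln2)/\ln2$ (their Theorem 7). Here $\eta_u$ is the backtracking factor, $L_f$ is the Lipschitz constant of $\nabla f$, $R$ bounds the distance between any minimizer $\alpha^*$ and any point of the initial level set, and $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$.

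The only proof of (1) known to us is the original one, which has four parts:

1. The $O(1/k^2)$ rate between restarts is quoted from Scheinberg et al. (2014).
2. A key lemma shows that the objective never exceeds its value at the last restart. It needs a quoted descent inequality, a second telescoping sum, and an estimate of the momentum coefficients.
3. A count of the restarts gives Theorem 6.
4. A further minimization over their number gives Theorem 7.

The property in part 2 is called *non-blowout* (Lin and Xiao, 2015). Later analyses of restarts also state it separately from the rate (Fercoq and Qu, 2019; Aujol et al., 2023).

In this paper, we eliminate part 2, replace parts 3 and 4 by one case distinction, and prove part 1 in full. The point is that the computation behind part 1 never uses the optimality of the point with which the iterates are compared. Comparing with the last restart point gives non-blowout, and comparing with a minimizer gives the rate.

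That computation is not ours. It goes back to Beck and Teboulle (2009). Versions with a free comparison point appear in Tseng (2008) and Chambolle and Pock (2016), and versions with varying step sizes in Scheinberg et al. (2014) and Calatroni and Chambolle (2019). The idea of looking at the longest period between restarts is due to Ito et al. (2017). Our contribution is to reduce the whole analysis of FAPG to this one computation, and to draw a better rate from it.

Section 2 describes the problem and the method. Section 3 contains the complete proof of (1) and states the better rate, which is proved in Appendix A.

## 2. Preliminaries

This section fixes the notation and recalls the algorithm.

### 2.1 Problem Setting

We minimize $F=f+g$ over $\mathbb R^d$ with the Euclidean norm, under the following conditions:

1. $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex.
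2. $f:\mathbb R^d\to\mathbb R$ is convex and has an $L_f$-Lipschitz gradient.
3. $F$ has a minimizer $\alpha^*$.

For $L>0$, let

$$Q_L(\alpha;\beta)=f(\beta)+\langle\nabla f(\beta),\alpha-\beta\rangle+\frac L2\|\alpha-\beta\|^2+g(\alpha).$$

This function is $L$-strongly convex in $\alpha$, and $T_L(\beta)$ denotes its minimizer.

### 2.2 The FAPG Method

Choose $\alpha^{-1}=\alpha^0\in\operatorname{dom}(g)$, $L_1=L_0>0$, $\eta_u,\eta_d>1$, $\delta\in(0,1)$, and $K_1\ge2$. Set $t_0=0$, $r=0$, and $i=1$. Iteration $k=1,2,\dots$ consists of three steps.

**Step 1.** Compute

$$t_k=\frac{1+\sqrt{1+4(L_k/L_{k-1})t_{k-1}^2}}{2},\qquad \beta^k=\alpha^{k-1}+\frac{t_{k-1}-1}{t_k}(\alpha^{k-1}-\alpha^{k-2}),\qquad \alpha^k=T_{L_k}(\beta^k).$$

**Step 2 (backtracking).** If $F(\alpha^k)>Q_{L_k}(\alpha^k;\beta^k)$, set $L_k\leftarrow\eta_uL_k$ and return to Step 1. Otherwise set $L_{k+1}\leftarrow L_k/\eta_d$.

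**Step 3 (restart).** If $k>r+K_i$ and $\langle\nabla f(\beta^k),\alpha^k-\alpha^{k-1}\rangle+g(\alpha^k)-g(\alpha^{k-1})>0$, set

$$\alpha^k\leftarrow\alpha^{k-1},\quad t_k\leftarrow0,\quad r\leftarrow k,\quad K_{i+1}\leftarrow2K_i,\quad i\leftarrow i+1,\quad \eta_d\leftarrow\delta\eta_d+1-\delta.$$

This is Algorithm 3 of Ito et al. (2017), with the momentum update moved from the end of one iteration to the start of the next. We omit the stopping test, which only truncates the sequence. All bounds on $F(\alpha^k)$ below hold both before and after Step 3 of iteration $k$.

Since $F\le Q_L(\cdot\,;\beta)$ for $L\ge L_f$, Step 2 increases $L_k$ only when $L_k<L_f$. Hence backtracking terminates, and

$$L_k\le\bar L:=\max\{L_0,\eta_uL_f\}\qquad\text{for all }k.$$

The bound (1) tacitly assumes $L_0\le\eta_uL_f$, that is, $\bar L=\eta_uL_f$ (see Remark 3). We allow every $L_0>0$.

## 3. Convergence Analysis

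We first prove the inequality on which everything rests.

**Lemma 1** *Let $k\ge1$, and let $r<k$ be the last earlier iteration at which a restart occurs, with $r=0$ if there is none. Then*

$$F(\alpha^k)\le F(u)+\frac{2\bar L\|\alpha^r-u\|^2}{(k-r)^2},\qquad\forall u\in\operatorname{dom}(g).$$

**Proof** Adding a constant to $f$, we may assume $F(u)=0$. Consider the algorithm just before Step 3 of iteration $k$, and put

$$s_n=t_n/\sqrt{L_n},\qquad z^n=\alpha^{n-1}+t_n(\alpha^n-\alpha^{n-1}).$$

Since $t_r=0$ and $\alpha^r=\alpha^{r-1}$, we have $s_r=0$ and $z^r=\alpha^r$.

Let $r<n\le k$ and $v=(1-1/t_n)\alpha^{n-1}+u/t_n$. By Step 2, the strong convexity of $Q_{L_n}$, and the convexity of $f$, in this order,

$$F(\alpha^n)\le Q_{L_n}(\alpha^n;\beta^n)\le Q_{L_n}(v;\beta^n)-\frac{L_n}2\|\alpha^n-v\|^2\le F(v)+\frac{L_n}2\big(\|\beta^n-v\|^2-\|\alpha^n-v\|^2\big). \tag{2}$$

As $t_n\ge1$, convexity gives $F(v)\le(1-1/t_n)F(\alpha^{n-1})$. The definitions and Step 1 give

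$$t_n(\alpha^n-v)=z^n-u,\qquad t_n(\beta^n-v)=z^{n-1}-u,\qquad (1-1/t_n)s_n^2=s_{n-1}^2.$$

Multiplying (2) by $2s_n^2$, we therefore obtain

$$2s_n^2F(\alpha^n)+\|z^n-u\|^2\le2s_{n-1}^2F(\alpha^{n-1})+\|z^{n-1}-u\|^2\le\dots\le\|\alpha^r-u\|^2. \tag{3}$$

Step 1 also gives $t_{r+1}=1$ and $t_n\ge\frac12+\sqrt{L_n}\,s_{n-1}$. Thus $s_{r+1}\ge1/\sqrt{\bar L}$ and $s_n\ge s_{n-1}+1/(2\sqrt{\bar L})$, so $s_n\ge(n-r+1)/(2\sqrt{\bar L})$. By (3),

$$F(\alpha^n)\le\frac{2\bar L\|\alpha^r-u\|^2}{(n-r+1)^2}.$$

Take $n=k$. If Step 3 then replaces $\alpha^k$ by $\alpha^{k-1}$, take $n=k-1$, which exceeds $r$ because $k>r+K_i$. ∎

Two choices of $u$ now give the main theorem.

**Theorem 2** *Suppose that $\|\alpha-\alpha^*\|\le R$ whenever $F(\alpha)\le F(\alpha^0)$. Then, for all $k\ge1$ and all $\lambda>0$ with $\lambda2^\lambda\ge2k$,*

$$F(\alpha^k)-F(\alpha^*)\le2\bar LR^2\Big(\frac\lambda k\Big)^2.$$

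*In particular, if $L_0\le\eta_uL_f$, then (1) holds for both values of $\lambda$.*

**Proof** Let $r_1<\dots<r_{j-1}$ be the iterations before $k$ at which a restart occurs. Put $r_0=0$, $r_j=k$, $N_i=r_i-r_{i-1}$, and $N=\max_iN_i$. Lemma 1 reads

$$F(\alpha^{r_i})\le F(u)+\frac{2\bar L\|\alpha^{r_{i-1}}-u\|^2}{N_i^2},\qquad i=1,\dots,j. \tag{4}$$

The choice $u=\alpha^{r_{i-1}}$ shows that $F(\alpha^{r_i})$ is non-increasing in $i$. Hence every $\alpha^{r_i}$ is within distance $R$ of $\alpha^*$. The choice $u=\alpha^*$, at an index with $N_i=N$, then gives

$$F(\alpha^k)-F(\alpha^*)\le F(\alpha^{r_i})-F(\alpha^*)\le\frac{2\bar LR^2}{N^2}.$$

It remains to show that $N\ge k/\lambda$. We have $N\ge2^{j-1}$, because $N_{j-1}>K_{j-1}\ge2^{j-1}$ when $j\ge2$. If $j>\lambda$, this gives $N\ge2^{\lambda-1}\ge k/\lambda$. If $j\le\lambda$, then $N\ge k/j\ge k/\lambda$.

For the last claim, let $k\ge3$. The value $\lambda=W(2k\ln2)/\ln2$ solves $\lambda2^\lambda=2k$, so it is the smallest admissible one. The value $\lambda=\log_2(k+2)$ lies in $(2,k)$, so it is admissible too. Both are therefore less than $k$, and $\lambda/k\le\lambda/(k-\lambda)$. ∎

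**Remark 3** *Nothing is lost relative to the original statement. A finite $R$ already forces $\alpha^0\in\operatorname{dom}(g)$, since otherwise the level set is $\mathbb R^d$. Moreover, (1) is false without some restriction on $L_0$. Take $d=1$, $f(\alpha)=\alpha^2/2$, $g=0$, and $\alpha^0=1$, so that $L_f=R=1$. Fix $k$ so large that the right-hand side of (1) is below $1/2$. As $L_0\to\infty$, the first $k$ step sizes tend to zero, so $\alpha^k\to1$ and the left-hand side tends to $1/2$.*

Theorem 2 uses only the progress made in the longest period. Choosing $u$ between $\alpha^{r_{i-1}}$ and $\alpha^*$ lets every period contribute. This saves a logarithmic factor, and the level set need not be bounded.

**Theorem 4** *Under the conditions of Section 2 alone,*

$$F(\alpha^k)-F(\alpha^*)\le8\bar L\|\alpha^0-\alpha^*\|^2\,\frac{\log_2(2k)}{k^2},\qquad\forall k\ge1.$$

**Proof** The argument is given in Appendix A. ∎

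The proof bounds the error by a multiple of $1/\sum_iN_i^2$. The closest earlier result is that of Burns and Liang (2026, Lemma 3.4), who obtain such a bound through the hybrid proximal extragradient framework. Their method uses a known $L_f$ and restarts from the auxiliary point $z^n$ rather than from the iterate, so their result does not cover FAPG.

## 4. Conclusion

We derived both convergence theorems for the FAPG method from one inequality with a free comparison point. The same inequality gives the rate $O(\log k/k^2)$, so boundedness of the level set no longer has to be checked for each classification model. Like the original analysis, ours does not cover the heuristic variant (Algorithm 4) of Ito et al. (2017).

The proofs never use the gradient test in Step 3, so they apply to any test combined with doubling prohibition periods. In one dimension, Moursi et al. (2023) exploit the gradient test to obtain $O(1/k^2)$ for a related method. We leave open whether it can remove the last logarithm for FAPG.

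## Appendix A. Proof of Theorem 4

Let $D=\|\alpha^0-\alpha^*\|$. We first show, by a standard argument (cf. Fercoq and Qu, 2019), that all iterates stay within distance $D$ of $\alpha^*$. For $u=\alpha^*$, the first term of (3) is nonnegative, so $\|z^n-\alpha^*\|\le\|\alpha^r-\alpha^*\|$. The point $\alpha^n=(1-1/t_n)\alpha^{n-1}+z^n/t_n$ is a convex combination of $\alpha^{n-1}$ and $z^n$, and a restart only returns to the previous iterate. The claim follows by induction on $n$.

Next we treat each period as Nesterov (2013) treats one step of the basic proximal gradient method. Keep the notation of the proof of Theorem 2, and put $\Delta_i=F(\alpha^{r_i})-F(\alpha^*)$ and $c=2\bar LD^2$. That proof shows, without using $R$, that $\Delta_0\ge\dots\ge\Delta_j$ and $2^{j-1}\le N\le k$. We may assume $\Delta_j>0$, and then $c>0$.

For $\theta\in[0,1]$, take $u=(1-\theta)\alpha^{r_{i-1}}+\theta\alpha^*$ in (4). By convexity,

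$$\Delta_i\le(1-\theta)\Delta_{i-1}+\frac{c\,\theta^2}{N_i^2}.$$

The case $\theta=1$ shows that $\theta_i:=N_i^2\Delta_i/(2c)\le1/2$. For $\theta=\theta_i$, the last term equals $\theta_i\Delta_i/2\le\theta_i\Delta_{i-1}/2$. Hence $\Delta_{i-1}-\Delta_i\ge\theta_i\Delta_{i-1}/2$, and dividing by $\Delta_{i-1}\Delta_i$ gives

$$\frac1{\Delta_i}-\frac1{\Delta_{i-1}}\ge\frac{N_i^2}{4c}.$$

Summing over $i$, and using the Cauchy–Schwarz inequality and $j\le\log_2(2k)$, we conclude that

$$\Delta_j\le\frac{4c}{\sum_{i=1}^jN_i^2}\le\frac{4cj}{k^2}\le8\bar LD^2\,\frac{\log_2(2k)}{k^2}.\qquad∎$$
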